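\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}
\title{The Price of Unknown Expansion in Anonymous Dynamic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic counting among $n$ anonymous nodes, a known number $\ell$ of which are distinguished. Links are undirected and change adversarially, and the union of any $\cT$ consecutive networks is connected, for a known constant $\cT$. The algorithm of Kowalski and Mosteiro for such systems runs faster when the nodes are promised a lower bound $h$ on the isoperimetric number. We ask how fast nodes can count when the network expands but no promise is given.

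With the promise, for $h\ge1$, we count in $O((n/h)\log n)$ rounds using logarithmic messages and memory, which is optimal up to the logarithm. Without it, for $1\le h,\ell\le cn$ and a small constant $c$, the worst-case time until all nodes have output is
\[
\frac nh\cdot\min\Big\{h,\ \ell+\sqrt{\min\{h,\ \ell n/h\}}\Big\}
\]
up to a factor $O(\log^3n)$. The lower bound holds for every deterministic algorithm. The upper bound uses unbounded messages and memory, and also solves all-to-all communication. Thus, with one distinguished node, the promise is worth a factor of about $\sqrt{\min\{h,n/h\}}$, which peaks at $n^{1/4}$. More distinguished nodes make the problem harder: with $\ell\ge h$ it needs linear time.
\end{abstract}

\section{Introduction}

An Anonymous Dynamic Network is a synchronous message-passing system in which nodes have no identifiers and an adversary chooses the links of each round. Its two basic tasks are \textsc{Counting}, where nodes must find their number $n$, and \textsc{All-to-all Communication}, where they must find the multiset of their input messages. Given a known number $\ell$ of distinguished nodes, called \emph{supervisors}, both tasks take linear time in the worst case if messages are unbounded~\cite{DV22,DV26}.

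One expects to do better on networks without small cuts. Kowalski and Mosteiro~\cite{KM22} pursued this idea in Anonymous Dynamic Congested Systems (ADCS), where messages and memory have $O(\log n)$ bits. Their running time decreases with a lower bound $h$ on the isoperimetric number, provided that the nodes are given $h$. Otherwise their algorithm runs as it would on the worst network.

Is it the expansion that helps, or the promise of expansion? An algorithm that is promised nothing must be correct on every network, but it might still answer early on those that happen to expand. With identifiers and unbounded messages the promise is not needed. Each node floods the list of its first neighbors, and answers once it holds the list of every node it has heard of (cf.~\cite{KOM}). This takes $O(n/h)$ rounds. Anonymous nodes cannot run this test. In this work we determine, up to logarithmic factors, how long they need instead.

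\parhead{Our Contributions and Approach}
Call an algorithm \emph{informed} if it is given $h$ and need only be correct when the isoperimetric number is at least $h$. Call it \emph{uninformed} if it must always be correct. All algorithms are deterministic, $h$ is a positive integer, and the connectivity parameter $\cT$ is a known constant. Let
\[
R(n,h,\ell)=\frac nh\cdot\min\Big\{h,\ \ell+\sqrt{\min\{h,\ \ell n/h\}}\Big\}.
\]
We prove the following (see Table~\ref{tab}).
\begin{itemize}
\item Informed \textsc{Counting} takes $O((n/h)\log n)$ rounds in an ADCS (Theorem~\ref{thm:informed}), and needs $\Omega(n/h)$ rounds even without congestion (Observation~\ref{obs:lb}).
\item With unbounded messages and memory, one uninformed algorithm makes every node output the input multiset within $O(R\log^3n)$ rounds, for every $h\le n/4$ (Theorem~\ref{thm:uninformed}).
\item For $h,\ell\le cn$, every uninformed \textsc{Counting} algorithm needs $\Omega(R)$ rounds on some network with at most $n$ nodes and isoperimetric number at least $h$ (Theorem~\ref{thm:lower}).
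\end{itemize}
For example, with $\ell=1$ and $h=\sqrt n$, counting takes about $n^{1/2}$ rounds with the promise and about $n^{3/4}$ without it. With $h=\lfloor cn\rfloor$ and no promise, it takes polylogarithmic time for one supervisor and linear time for $h$ supervisors. In the bound of~\cite{KM22}, by contrast, supervisors only help.

\begin{table}[htbp]
\centering
\begin{tabular}{c|c|c|c|c}
Ref & Promise of $h$ & Message size & Memory & Rounds\\ \hline
\cite{KM22} & yes & $O(\log n)$ & $O(\log n)$ & $\widetilde O(n^{3+2\epsilon}/(\ell h^2))$\\
this work & yes & $O(\log n)$ & $O(\log n)$ & $O((n/h)\log n)$\\ \hline
\cite{BEF} & no & $O(\log n)$ & $O(\log n)$ & $O(n^3\log n)$, for $\ell=1$\\
\cite{DV23,CDM} & no & $O(\log n)$ & no limit & $O(n^3)$\\
\cite{DV26} & no & no limit & no limit & $2n-1$\\
this work & no & no limit & no limit & $O(R\log^3n)$ and $\Omega(R)$
\end{tabular}
\caption{Deterministic \textsc{Counting} for $\cT=1$. The last row assumes $h,\ell\le cn$ and measures the time until all nodes have output.}
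\label{tab}
\end{table}

Our basic tool is a rule for distributing potential: every link carries the same fixed amount from its richer to its poorer endpoint. The rule needs no knowledge of degrees. Although it overshoots, its running time is proportional to $1/h$, whereas the analysis of diffusion through conductance gives $1/h^2$.

For uninformed algorithms we study how long an arbitrary system can imitate an expanding one. The square root in $R$ has the following informal explanation. The imitation loses a node in every round, so it has to reproduce the expanding system at a shrinking scale. Suppose that the scale shrinks in $Q$ steps of size $1/Q$. Each step can last about $n/h$ rounds. If $Q\gg\ell$, the supervisors cannot shrink along with the rest. To hide this mismatch, about $h^2Q/(\ell n)$ nodes must become distinguishable from their peers in each round. At least $Q$ nodes must do so, for their scaled number to be an integer. Only about $n$ nodes can be spent in this way, which gives $Q^2\lesssim\ell n/h$ and $Q^2\lesssim h$.

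\parhead{Roadmap}
Sections~\ref{sec:rel}--\ref{sec:prel} cover related work, the model and preliminaries. Section~\ref{sec:a2a} presents both algorithms. Their analysis rests on the procedures of Section~\ref{sec:pot} and on the bound on imitations in Section~\ref{sec:cert}. Section~\ref{sec:lower} proves the lower bound.

\section{Related Work}\label{sec:rel}

Counting in Anonymous Dynamic Networks was introduced in~\cite{MCS}. Kowalski and Mosteiro~\cite{KM20} gave the first polynomial algorithm, which tests estimates of $n$ by distributing potential and raising alarms. Di Luna and Viglietta obtained linear time with history trees~\cite{DV22}. They recently showed that $2n-1$ rounds suffice to compute the input multiset on connected dynamic multigraphs, for any known $\ell\ge1$~\cite{DV26}. With logarithmic messages, $O(n^3)$ rounds suffice, by~\cite{DV23} for $\ell=1$ and by~\cite{CDM} for all $\ell$. Berenbrink et al.~\cite{BEF} achieve $O(\cT n^3\log n)$ with one supervisor and logarithmic memory. We know of no earlier sublinear bound in terms of the isoperimetric number.

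The closest question to ours is that of Yu, Zhao and Jahja~\cite{YZJ}, who showed that not knowing the dynamic diameter can cost a polynomial factor. Their lower bounds come from communication complexity and depend on short messages. Ours comes from anonymity and allows any message size. For anonymous nodes with unbounded messages, Di Luna and Baldoni~\cite{DB} proved that $\Omega(\log n)$ rounds are needed even at constant dynamic diameter.

Several of our ingredients have precedents. The scheme of estimates and alarms is from~\cite{KM20}. Moving one token per link was analyzed through edge expansion in~\cite{AAMR,Ghosh}, where a token moves only if the difference is large enough to exclude overshooting. Castronuovo, Dennunzio and Margara~\cite{CDM} control the overshooting of a threshold rule by concave bounds on the sums of the largest potentials, and Lemma~\ref{lem:step} uses an invariant of the same kind. Both~\cite{BEF} and~\cite{CDM} bound the potential created by nodes of unexpectedly high degree, as Lemma~\ref{lem:few} does for our rule. Counting the links between two classes of indistinguishable nodes from both sides is from~\cite{DV22}, and ratios of actual to candidate class sizes appear in~\cite{DV26}. We also use the heavy--light decomposition of~\cite{ST}.

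\section{Problem and Model}\label{sec:model}

A \emph{system} has a set $V$ of $n$ nodes, each holding an input message of $O(\log n)$ bits. Exactly $\ell$ nodes, $0<\ell<n$, are marked as supervisors. In each round the links form a simple undirected graph. Each node broadcasts one message, without knowing its degree, and receives the multiset of its neighbors' messages. The union of the graphs of any $\cT$ consecutive rounds is connected. Nodes know $\ell$ and $\cT$, but not $n$. In an ADCS, messages and working memory have $O(\log n)$ bits, received messages are read one at a time, and outputs are written to external storage~\cite{KM22}.

The running time is the number of rounds until every node has irrevocably output its answer. A node may keep relaying messages afterwards. Logarithms are binary, and hidden constants may depend on $\cT$.

We divide time into \emph{blocks} of $\cT$ rounds. For a block and a set $S\subseteq V$, let $\partial S$ be the set of pairs in $S\times(V\setminus S)$ that are linked in some round of the block. The system is \emph{$h$-expanding} if, in every block,
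\[
|\partial S|\ge h\cdot\min\{|S|,\,n-|S|\}\qquad\text{for all }S\subseteq V.
\]
In the notation of~\cite{KM22}, this says that $i_{\min}\ge h$. Throughout, $h$ is a positive integer.

In our algorithms a node repeats one message throughout a block. Hence a block acts as a single round on a connected multigraph with at most $\cT$ parallel \emph{links} per pair. \emph{Time $t$} is the end of block $t$. The \emph{view} of a node at time $0$ is its input message and its mark. Its view at time $t$ consists of its view at time $t-1$ and the multiset of the views at time $t-1$ at the other ends of its links in block $t$.

For $\cT=1$, nodes with equal views have equal states in every deterministic algorithm. We prove lower bounds for $\cT=1$. They extend to any $\cT$ by inserting $\cT-1$ empty rounds before each round, and the resulting systems also satisfy the stronger temporal connectivity required in~\cite{KM22}.

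\section{Preliminaries}\label{sec:prel}

\subsection{An Impossibility Result}

\begin{observation}\label{obs:lb}
Let $\ell\le n-2$ and $2h\le n-2$. No algorithm counts all $h$-expanding systems with at most $n$ nodes within $\lfloor (n-2)/(2h)\rfloor$ rounds.
\end{observation}
\begin{proof}
Among $n-1$ nodes choose $\lfloor (n-2)/(2h)\rfloor$ disjoint sets $P_1,P_2,\dots$ of size $2h$. In round $t$, link the nodes of $P_t$ to all nodes, and use no other links. One side of any cut contains $h$ nodes of $P_t$, so the system is $h$-expanding. The same holds if one more node is added. By induction, a node outside $P_1\cup\dots\cup P_t$ has the same view at time $t$ in both systems.
\end{proof}

\subsection{Expansion in Evolving Graphs}

\begin{lemma}\label{lem:flood}
In an $h$-expanding system, if some node holds a flooded message and at most $M$ nodes do not, then all nodes hold it after $\lceil M/h\rceil$ blocks.
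\end{lemma}
\begin{proof}
A nonempty set $S$ with $|S|\le n/2$ has at least $h$ neighbors outside, since each of them accounts for at most $|S|$ pairs of $\partial S$. If at most $n/2$ nodes hold the message, apply this to them. Otherwise apply it to the nodes that still lack the message after the block, if there are any; their outside neighbors must all have just received it. So every block but the last informs $h$ new nodes.
\end{proof}

Let each node $v$ hold a real \emph{potential} $x_v$, and write $x(S)=\sum_{v\in S}x_v$. In a block of \textsc{Transfer}$(\eta,\theta)$, each node broadcasts its potential. Along each link $vw$ with $x_v>x_w$ and $x_v\ge\theta$, an amount $\eta$ moves from $v$ to $w$. Comparisons refer to the start of the block, and $\theta=-\infty$ is allowed. Each node can compute its new potential from the messages it receives, and the total is conserved. Define
\[
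F_{b,\kappa}(S)=x(S)-b|S|+\kappa|S|^2 .
\]

\begin{lemma}\label{lem:step}
Let $\kappa\ge2\cT\eta$ and $b\ge\theta+3\kappa n$. Let $F$ and $F'$ denote $F_{b,\kappa}$ before and after a block of \textsc{Transfer}$(\eta,\theta)$. Then $F'(S)\le\max_XF(X)-\eta|\partial S|$ for every $S\subseteq V$.
\end{lemma}
\begin{proof}
Call $(v,w)\in S\times(V\setminus S)$ \emph{bad} if $x_v\le x_w$ or $x_v<\theta$, and let $B(S)$ be the number of bad pairs. A link on a bad pair brings at most $\eta$ into $S$. Every other link across the cut removes $\eta$. Thus $F'(S)\le F(S)+\kappa B(S)-\eta|\partial S|$, and it suffices to prove $F(S)+\kappa B(S)\le\max F$.

Deleting from $S$ a node with $x_v<\theta$ increases $F$ by at least $b-\theta-2\kappa n\ge\kappa n$, and decreases $B$ by at most $n$. So we may assume that $S$ has no such node. Number the nodes $1,\dots,n$ by nonincreasing potential, placing members of $S$ last in ties. For $X\subseteq V$ let
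\[
I(X)=\#\{i<j:\ i\notin X,\ j\in X\}=\sum_{j\in X}j-\binom{|X|+1}{2}.
\]
Then $B(S)=I(S)$. Let $X$ be a largest set maximizing $G=F+\kappa I$. If $i\notin X$ and $i+1\in X$, then
\[
G(X\cup\{i\})+G(X\setminus\{i+1\})-2G(X)=(x_i-x_{i+1}+2\kappa)-2\kappa\ge0 .
\]
So $X\cup\{i\}$ is also a maximizer, a contradiction. Hence $X$ is a prefix, $I(X)=0$, and $G(S)\le G(X)=F(X)$.
\end{proof}

\section{All-to-all Communication}\label{sec:a2a}

\parhead{Algorithm 1 (informed)}
The procedures \textsc{Spread}, \textsc{Fill} and \textsc{Level} are defined in Section~\ref{sec:pot}. The estimate $m$ starts at the least power of two that is at least $\max\{h,2\}$.
\begin{enumerate}
\item Each supervisor takes potential $m/\ell$, and every other node takes $0$. Run \textsc{Spread}$(m)$ and then \textsc{Fill}$(m)$. A node raises an \emph{alarm} if it receives more than $\cT m$ messages in a block, if it receives an alarm, or if it ends with potential below $1/4$. From then on it sends only the alarm.
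\item Flood alarms for $\lceil8m/h\rceil$ blocks. A node with an alarm clears it, doubles $m$ and returns to Step~1.
\item Supervisors take potential $1$ and other nodes take $0$. Run \textsc{Level}$(8m,1,(8m)^{-3})$. Each node outputs as $n$ the integer $k\in[1,8m]$ for which $\ell/k$ is closest to its potential.
\item Flood the largest undelivered input message for $\lceil n/h\rceil$ blocks, and halt if there is none. Its holders take potential $1$ and other nodes take $0$. Run \textsc{Level}$(n,1,1/(3n))$. Each node $v$ outputs the message together with the integer closest to $nx_v$. Repeat this step.
\end{enumerate}

\parhead{Algorithm 2 (uninformed)}
Let $\tau(n,h)=\lceil C\,R(n,h,\ell)\rceil\cdot\lceil\log n\rceil^3$, where $C\ge1$ is a sufficiently large integer depending only on $\cT$. Nodes exchange their views. At each time $t$, each node looks for a \emph{witness}. This is the first $t$ blocks of a system with $\ell$ supervisors and some number $n^*$ of nodes, such that
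\begin{itemize}
\item some node of that system has the same view as the searching node, and
\item that system is $h^*$-expanding for some $h^*\le n^*/4$ with $\tau(n^*,h^*)\le t$.
\end{itemize}
A node that finds a witness outputs the input multiset of the witness. In parallel, nodes run the algorithm of~\cite{DV26} on the blocks, and output its answer if that comes first. A node that has an answer sends it for $n$ blocks and then halts. A node that receives an answer adopts it and does the same.

\subsection{Analysis of All-to-all Communication}

\begin{theorem}\label{thm:informed}
Consider an $h$-expanding ADCS with $\cT\in O(1)$, whose nodes know the integer $h\ge1$. Algorithm~1 solves \textsc{Counting} in $O((n/h)\log n)$ rounds. It solves \textsc{All-to-all Communication} in $O(n'(n/h)\log n)$ rounds, where $n'$ is the number of distinct input messages. All nodes halt together.
\end{theorem}
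\begin{proof}
Apply Lemma~\ref{lem:few} to the sets of nodes without an alarm. At most $8m$ nodes end Step~1 without one. By Lemma~\ref{lem:flood}, either all nodes reject $m$, or all accept it and $n\le8m$. The first estimate $m\ge n$ satisfies $m<2n$, and it raises no alarm by Lemma~\ref{lem:spread}.

Potentials in $\{0,1\}$ are $1$-balanced in the sense of Lemma~\ref{lem:level}, so that lemma applies in Steps~3 and~4. Step~3 is correct because the numbers $\ell/k$ with $k\le8m$ are more than $(8m)^{-2}$ apart. Step~4 is correct because $nx_v$ is within $1/3$ of the multiplicity.

An estimate $m$ costs $O((m/h)\log m)$ blocks, and each run of \textsc{Level} costs $O((n/h)\log n)$ blocks. This gives the time bounds. All potentials have polynomial magnitude and are multiples of $1/(\ell\cT2^j)$ for some $j=O(\log n)$. During a block, a node only counts the messages it receives and the amounts it gains or pays, or keeps a maximum. So $O(\log n)$ bits suffice.
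\end{proof}

\begin{theorem}\label{thm:uninformed}
Let $\cT\in O(1)$, and let messages and memory be unbounded. Algorithm~2 solves \textsc{All-to-all Communication} on every system in $O(n)$ rounds. If the system is $h$-expanding with $1\le h\le n/4$, then all nodes output within $O(R(n,h,\ell)\log^3n)$ rounds.
\end{theorem}
\begin{proof}
The search is finite. Indeed, $h^*$ is at most the number of messages that the node received in the first block, and $n^*\le h^*t$. By Lemma~\ref{lem:flood}, every input message of a witness appears in the view.

A node that has not received an answer holds its true view. If it finds a witness, extend the witness by complete graphs and apply Theorem~\ref{thm:cert}, with the witness as $\cG$ and the actual system as $\cG'$. The output is therefore correct. The first answer reaches all nodes within $n-1$ blocks, before any node halts. All nodes answer by time $2n-1$ by~\cite{DV26}. An $h$-expanding system is its own witness at time $\tau(n,h)$.
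\end{proof}

\section{Distributing Potential}\label{sec:pot}

A block \emph{at scale $\lambda$} is a block of \textsc{Transfer}$(\eta,\theta)$ with $\eta=\lambda/(64\cT m)$ and $\theta=\lambda/4$. The procedures are the following.
\begin{itemize}
\item \textsc{Spread}$(m)$: for $\lambda=2^{\lceil\log m\rceil},\dots,32,16$, run a phase of $\lceil64\cT m/h\rceil$ blocks at scale $\lambda$. If $m\le8$, do nothing.
\item \textsc{Fill}$(m)$: run $\lceil2304\,\cT(m/h)\log m\rceil$ blocks at scale $1$.
\item \textsc{Level}$(m,\kappa_0,\delta)$: for $\kappa=\kappa_0,\kappa_0/2,\dots$, as long as $\kappa m>\delta$, run a phase of $\lceil2\cT m/h\rceil$ blocks of \textsc{Transfer}$(\kappa/(4\cT),-\infty)$.
\end{itemize}

\subsection{Analysis of the Procedures}

\begin{lemma}\label{lem:spread}
Consider an $h$-expanding system with $n\le m\le2n$ and nonnegative potentials of total $m$, running \textsc{Spread}$(m)$ and then \textsc{Fill}$(m)$. Potentials stay nonnegative. They are all at most $8$ after \textsc{Spread}, and at least $1/4$ after \textsc{Fill}.
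\end{lemma}
\begin{proof}
At scale $\lambda$, a paying node holds at least $\lambda/4$ and pays at most $\eta\cT m=\lambda/64$. So potentials stay nonnegative.

Take $\kappa=2\cT\eta$. Then $\kappa n\le\lambda/32$, and Lemma~\ref{lem:step} applies to every $b\ge\lambda/2$. Call $b$ a \emph{cap} if $F_{b,\kappa}(S)\le0$ for all $S$. A cap bounds every potential, and every $b\ge\max_vx_v+\kappa n$ is a cap.

Suppose that a phase of \textsc{Spread} starts with all potentials at most $\lambda$, as the first one does. Then $3\lambda/2$ is a cap. If $b\ge\lambda/2$ is a cap before a block, then $b'=\max\{b-\eta h,\lambda/2\}$ is a cap after it. For $|S|\le n/2$ this follows from Lemma~\ref{lem:step}. For $|S|>n/2$ we have $x(S)\le m\le4|S|$, so $F_{b',\kappa}(S)\le|S|(4-\lambda/2+\lambda/32)\le0$. The phase has at least $\lambda/(\eta h)$ blocks, so it ends with cap $\lambda/2$. Hence \textsc{Spread} ends with all potentials at most $8$.

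During \textsc{Fill}, $9$ is a cap initially and remains one by Lemma~\ref{lem:step}. The total is at least $n$, so at least $n/18$ nodes always have potential above $1/2$. Let $F=F_{1/2,\kappa}$ and $\Delta=\max_SF(S)-F(V)$. Since $F(V)$ is constant, $\Delta$ never increases. Since potentials are nonnegative, $F(S)-F(V)\le(n-|S|)/2$ for every $S$.

Suppose that a block changes $\Delta$ to $\Delta'>0$, and let $S$ be a maximizer after the block. Then $n-|S|\ge\max\{1,2\Delta'\}$. Also, $S$ contains every node with potential above $1/2$, so $|S|\ge n/18$. By Lemma~\ref{lem:step},
\[
\Delta-\Delta'\ge\eta h(n-|S|)/18\ge(\eta h/36)(1+\Delta').
\]
Thus $1+\Delta$ is divided by at least $1+h/(2304\cT m)$. Initially $1+\Delta\le1+n/2\le m$, so \textsc{Fill} ends with $\Delta=0$. Then $F(V\setminus\{v\})\le F(V)$ gives $x_v\ge1/2-2\kappa n\ge1/4$.
\end{proof}

Call potentials with mean $\mu$ \emph{$\kappa$-balanced} if $x(S)-\mu|S|\le\kappa|S|(n-|S|)$ for all $S$. Taking $S=\{v\}$ and its complement shows that this implies $|x_v-\mu|\le\kappa n$.

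\begin{lemma}\label{lem:level}
Consider an $h$-expanding system with $n\le m$, running \textsc{Level}$(m,\kappa_0,\delta)$ from $\kappa_0$-balanced potentials. They remain $\kappa_0$-balanced, and end within $\delta$ of their mean.
\end{lemma}
\begin{proof}
Suppose that in phase $\kappa$ the potentials are $\kappa'$-balanced, where $\kappa'\ge\kappa/2=2\cT\eta$. This says that $F_{b,\kappa'}\le0$ for $b=\mu+\kappa'n$. We have $|\partial S|\ge(h/n)|S|(n-|S|)$. So by Lemma~\ref{lem:step} the potentials are $(\kappa'-\eta h/n)$-balanced after one block. A phase therefore turns $\kappa$-balanced potentials into $(\kappa/2)$-balanced ones.
\end{proof}

The last lemma assumes nothing about the size or expansion of the system.

\begin{lemma}\label{lem:few}
Consider a run of \textsc{Spread}$(m)$ and \textsc{Fill}$(m)$, and node sets $U_0\supseteq U_1\supseteq\cdots$. Suppose that in block $t$ every node of $U_t$ follows the rule and has at most $\cT m$ links, all to $U_{t-1}$. Suppose that the initial potentials on $U_0$ are nonnegative with total at most $m$. Then at most $8m$ nodes of the last set end with potential at least $1/4$.
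\end{lemma}
\begin{proof}
In block $t$, at scale $\lambda\ge1$, call a node of $U_{t-1}\setminus U_t$ a \emph{defaulter} if its potential is at least $\lambda/4$. Let $g$ start at $0$ and grow by $\eta\cT$ for each defaulter. We show by induction that
\[
\Phi=8mg+\sum_{v\in U_t}(x_v-g)^+
\]
never increases. Initially $\Phi\le m$, so we may assume $g\le1/8$ at the start of the block.

Each defaulter removes from the sum a term of at least $\lambda/8=8m\eta\cT$, which covers its effect on $8mg$. It gives at most $\eta\cT$ to any one node, and the growth of $g$ cancels this. A paying node of $U_t$ keeps at least $\lambda/4-\lambda/64\ge g$. So its term falls by the full amount that it pays, while the terms of its receivers rise by at most that amount in total. Hence $\Phi\le m$ at the end, when each node with potential at least $1/4$ contributes at least $1/8$.
\end{proof}

\section{Certifying the Count without a Promise}\label{sec:cert}

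\begin{theorem}\label{thm:cert}
Let $\cG$ be an $h$-expanding system with $n$ nodes, where $1\le h\le n/4$. Let $\cG'$ be any system, of any size, with the same $\ell$ and $\cT$. If a node of $\cG'$ and a node of $\cG$ have equal views at some time $t\ge\tau(n,h)$, then the two systems have the same input multiset.
\end{theorem}

Let $V$ and $V'$ be the node sets. Let $U_t\subseteq V'$ consist of the nodes whose view at time $t$ also occurs in $\cG$. Then $U_t\subseteq U_{t-1}$. In block $t$, each node of $U_t$ has at most $\cT n$ links, all to $U_{t-1}$. Since every block is connected,
\begin{equation}\label{eq:shrink}
\emptyset\ne U_{t-1}\ne V'\quad\Longrightarrow\quad|U_t|<|U_{t-1}|.
\end{equation}

A \emph{class} at time $t$ is a maximal set of nodes of $\cG$ with equal views. Its \emph{children} are the classes at time $t+1$ that it contains. Its \emph{ratio} is the number of nodes of $\cG'$ with its view, divided by its own size. Let $f_t(v)$ be the ratio of the class of $v\in V$, and let $\rho_t=\min_vf_t(v)$. Then $f_t(V)=|U_t|$, and $f_t(A)\le f_{t-1}(A)$ for every class $A$ at time $t-1$. In particular, $\rho_t$ never increases.

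Let $W=\lceil C_0\cT(n/h)\log n\rceil$. The constant $C_0\ge128$ is chosen so that both runs in the next proof take at most $W$ blocks. These runs occur only in the analysis.

\subsection{Analysis of Imitations}

We first show that unequal ratios force $U_t$ to shrink.

\begin{lemma}\label{lem:loss}
For every $t\ge W$, we have $|U_t|\le8n$ and $|U_t|-|U_{t+W}|\ge(|U_t|-n\rho_t)/48$.
\end{lemma}
\begin{proof}
At time $0$, give potential $n/\ell$ to each supervisor of both systems and $0$ to the other nodes. Run \textsc{Spread}$(n)$ and \textsc{Fill}$(n)$. The potential of a node is determined by its view. By Lemma~\ref{lem:spread}, all nodes that remain in the sets $U_t$ end with at least $1/4$. By Lemma~\ref{lem:few} there are at most $8n$ of them.

Now let $A$ be a class of ratio $\rho_t$ at time $t$. In both systems, give potential $n/|A|$ to the nodes with its view and $0$ to the others. Run \textsc{Spread}$(n)$ and then \textsc{Level}$(n,8/n,\delta)$, with $\delta=1/(16n^2)$.

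In $\cG$ the mean is $1$, and potentials lie in $[0,8]$ after \textsc{Spread}. So
\[
x(S)-|S|\le\min\{7|S|,\,n-|S|\}\le8|S|(n-|S|)/n .
\]
By Lemma~\ref{lem:level}, potentials in $\cG$ never fall below $-7$, and they end at $1-\delta$ or more.

In block $i$ of $\cG'$, perform only the transfers inside $U_{i-1}$. This conserves the total, which starts at $n\rho_t$, and it does not affect the nodes of $U_i$. Each node has at most $8\cT n$ links inside $U_{i-1}$. In \textsc{Spread}, a paying node pays at most $\lambda/8$, which is less than it holds. In \textsc{Level}, it pays at most $16$. So a node of $U_{i-1}\setminus U_i$ leaves with potential at least $-23$. If $L$ nodes leave during the run, then
\[
n\rho_t\ge(1-\delta)(|U_t|-L)-23L\ge|U_t|-24L-1/(2n).
\]
Finally, $|U_t|-n\rho_t$ is a nonnegative multiple of $1/|A|$. So it is either $0$ or at least $1/n$, and the bound follows.
\end{proof}

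Next we show that the supervisors keep the ratios unequal, unless classes split quickly. For each class at time $t-1$, fix a largest child. Its members are \emph{heavy} in block $t$, and the members of the other children are \emph{light}. A node is light in at most $\log n$ blocks, since its class at least halves each time.

A \emph{window} is a sequence of $W$ consecutive blocks. It is \emph{$s$-quiet} if at least half of its blocks have at most $s$ light nodes. It is \emph{calm} if, during it, no class of supervisors splits and no supervisor leaves $U_t$. At any time, some class of supervisors has ratio at most $1$, because $\cG'$ has only $\ell$ supervisors. The ratio of such a class is constant during a calm window.

\begin{lemma}\label{lem:quiet}
Let $0\le s\le h/2$. Consider a calm $s$-quiet window starting at time $a\ge W$, in which a class of supervisors has ratio $\sigma\le1$. Then
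\[
\sigma n-|U_a|\le O\big((1+ns/h^2)\log n\big)\cdot\big(|U_a|-|U_{a+2W}|\big).
\]
\end{lemma}
\begin{proof}
Let $\rho=\rho_{a+W}$, $\gamma=\sigma-\rho\ge0$ and $Z=|U_a|-n\rho$. Then $0\le Z\le8n$ and $\sigma n-|U_a|\le\gamma n$. Lemma~\ref{lem:loss}, applied at time $a+W$, gives $Z\le48(|U_a|-|U_{a+2W}|)$. So it suffices to prove
\begin{equation}\label{eq:goal}
\gamma=O\big(Z\,(1/n+s/h^2)\log n\big).
\end{equation}

\emph{Choosing a block.} For $a\le t\le a+W$, let $y_t=f_t-\rho$. Then $y_t\ge0$ and $y_t(V)\le Z$. Let $L_t=|U_{t-1}|-|U_t|$, and let $Y_t$ be the sum of $y_t$ over the nodes that are light in block $t$. Over the window, $\sum L_t\le Z$.

Let $\Psi_t=\sum_vy_t(v)\log c_t(v)$, where $c_t(v)$ is the size of the class of $v$. Then
\[
\Psi_t+Y_t\le\sum_vy_t(v)\log c_{t-1}(v)\le\Psi_{t-1},
\]
so $\sum Y_t\le\Psi_a\le Z\log n$. By Markov's inequality, some block $t$ has at most $s$ light nodes and satisfies both $L_t\le4Z/W$ and $Y_t\le4Z\log n/W$. Fix this block and omit the index $t$. With $\alpha=1/\log n$, the choice of $W$ gives
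\begin{equation}\label{eq:small}
L,\,Y\le Zh/n\qquad\text{and}\qquad\cT L\le\alpha h/4 .
\end{equation}

\emph{Counting links from both sides.} Let $A$ and $B$ be classes at time $t-1$. Let $A',B'\subseteq U_{t-1}$ be the sets of nodes with their views. Sum over the links $vw$ of $\cG$ with $v\in A$ and $w\in B$, taking both orientations if $A=B$. The sum of $f(v)$ is the number of links of $\cG'$ from $A'\cap U_t$ to $B'$. The sum of $f(w)$ is the number of links from $B'\cap U_t$ to $A'$. Links with both ends in $U_t$ cancel, so
\begin{equation}\label{eq:links}
\sum_{vw:\ v\in A,\ w\in B}\big(y(v)-y(w)\big)\le\cT\,f(A)\,|B'\setminus U_t| .
\end{equation}

\emph{The neighbors of the supervisors.} List the values of $y$ on heavy nodes as $z_1\ge z_2\ge\cdots$, and let $P_k=z_1+\dots+z_k$. Let $A$ be the given class of supervisors, on which $y=\gamma$. For each node $w$, let $p_w\in[0,1]$ be its number of links to $A$ divided by $\cT|A|$. Every node has at least $h$ neighbors, so $p=\sum_wp_w\ge h/\cT$. Summing~\eqref{eq:links} over all $B$ gives
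\[
\gamma p\le L+\sum_wp_w\,y(w)\le L+Y+\max\{1,p/h\}\,P_h .
\]
Therefore $\gamma\le\cT(L+Y+P_h)/h$. By~\eqref{eq:small}, it remains to bound $P_h/h$ by the right side of~\eqref{eq:goal}.

\emph{Using expansion.} Choose $k\in[h,\lfloor n/2\rfloor]$ maximizing $P_k/k^{1-\alpha}$. Since $n^\alpha=2$, we have $P_h/h\le2P_k/k$. If $k=\lfloor n/2\rfloor$, then $P_k/k\le3Z/n$ and we are done. Otherwise $P_{k+1}\le P_k(1+1/k)^{1-\alpha}$, which gives
\[
P_k-kz_{k+1}\ge\alpha P_k .
\]
Sum~\eqref{eq:links} over the pairs $(A,B)$ in which the value of $y$ on the heavy child of $A$ exceeds both $z_{k+1}$ and its value on the heavy child of $B$. These classes $A$ contain at most $k$ heavy nodes and at most $s\le k$ light nodes in total. Since $\rho\le1$, the right sides sum to at most $\cT(2k+P_k+Y)L$. On the left there are three kinds of links.
\begin{itemize}
\item Links with $v$ light contribute at least $-\cT sZ$.
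\item Links with $v$ heavy and $w$ light contribute at least $-\cT kY$.
\item Links with both ends heavy contribute positive terms. For $z\ge z_{k+1}$, let $S_z$ be the set of heavy nodes with $y>z$. It has at most $k$ nodes, so it has at least $(h-s)|S_z|\ge h|S_z|/2$ links to other heavy nodes. Integrating over $z$, these links contribute at least $(h/2)(P_k-kz_{k+1})$.
\end{itemize}
Hence
\[
(\alpha h/2)P_k\le\cT(sZ+kY)+\cT(2k+P_k+Y)L .
\]
By~\eqref{eq:small}, $\cT LP_k\le(\alpha h/4)P_k$ and $L\le k$. So
\[
\frac{P_k}k\le\frac{4\cT}{\alpha h}\Big(\frac{sZ}k+2Y+2L\Big)\le4\cT Z\Big(\frac s{h^2}+\frac4n\Big)\log n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Suppose that the input multisets differ. If $U_{2W}=V'$, then $f_W$ is constant by Lemma~\ref{lem:loss}. Counting supervisors shows that the constant is $1$, which would make the multisets equal. So $U_{2W}\ne V'$.

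Divide the time after $2W$ into windows, and consider the $Q$ windows at whose end $U_t$ is still nonempty. By~\eqref{eq:shrink}, each loses at least $W$ nodes, so
\begin{equation}\label{eq:Q0}
QW\le8n .
\end{equation}

\emph{Few windows are quiet.} Fewer than $2\ell$ windows are not calm, so the calm ones form at most $2\ell$ maximal runs. In a run, fix a class of supervisors with ratio $\sigma\le1$. The quantity $j=\sigma n-|U_t|$ lies in $[-8n,n]$ and grows by at least $1$ per window. While $j<0$, it grows by at least $|j|/48$ per window, by Lemma~\ref{lem:loss} and $\rho_t\le\sigma$. So $j\ge1$ after $O(\log n)$ windows.

From then on, by Lemma~\ref{lem:quiet}, $j$ is multiplied by $1+\Omega(1/((1+ns/h^2)\log n))$ within two windows of the start of each $s$-quiet window of the run. Counting every other such window and summing over runs, we find that for $0\le s\le h/2$ the number of $s$-quiet windows is
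\begin{equation}\label{eq:quiet}
O\big(\ell\,(1+ns/h^2)\log^2n\big).
\end{equation}

\emph{The supply of light nodes.} A window that is not $s$-quiet has more than $sW/2$ occurrences of light nodes, out of at most $n\log n$ overall. So for $s>0$ there are at most $h/s$ such windows. Taking $s=(h/2)\sqrt{h/(\ell n)}$ in~\eqref{eq:quiet} gives
\begin{equation}\label{eq:Q1}
Q=O\big((\ell+\sqrt{\ell n/h})\log^2n\big).
\end{equation}

\emph{Integrality.} We next prove that
\begin{equation}\label{eq:Q2}
Q=O\big(\ell\log^2n+\sqrt h\big).
\end{equation}
By~\eqref{eq:quiet} with $s=0$, we may assume that at least $\lceil\sqrt h\rceil$ windows are not $0$-quiet. For the same reason, we need only count the windows after the time $t_0$ at which $\lceil\sqrt h\rceil$ of these have ended. Each of these adds at least $W/2$ classes. So the classes $A_1,\dots,A_N$ at time $t_0$ number $N\ge\sqrt h\,W/2$. Let
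\[
\varphi(u)=\sum_{i=1}^N\big\|\,u|A_i|\,\big\|,
\]
where $\|\cdot\|$ is the distance to the nearest integer. This function is $n$-Lipschitz.

Consider a window starting at time $t\ge t_0$, and let $u_t=|U_t|/n$ be the mean of $f_t$. Each $f_t(A_i)$ counts nodes of $\cG'$, so it is an integer. Hence
\[
\varphi(u_t)\le\sum_v|f_t(v)-u_t|=2\sum_v(u_t-f_t(v))^+\le2(|U_t|-n\rho_t).
\]
By Lemma~\ref{lem:loss}, the window loses at least $\max\{1,\varphi(u_t)/96\}\ge(1+\varphi(u_t))/97$ nodes. Consider the interval of length $(1+\varphi(u_t))/(97n)$ with right end $u_t$. On it, $1+\varphi\le2(1+\varphi(u_t))$, so the integral of $n/(1+\varphi)$ over it is at least $1/194$. The intervals of different windows lie in $[0,8]$ and have disjoint interiors. By convexity,
\[
\int_0^8\frac{n\,du}{1+\varphi(u)}\le\frac nN\sum_{i=1}^N\int_0^8\frac{du}{1+N\big\|u|A_i|\big\|}=\frac{16n}N\ln\Big(1+\frac N2\Big)=O(\sqrt h).
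\]
This proves~\eqref{eq:Q2}.

The set $U_t$ is empty at time $(Q+3)W$. By \eqref{eq:Q0}, \eqref{eq:Q1} and~\eqref{eq:Q2}, this time is $O(R\log^3n)$. It is at most $\tau(n,h)$ if $C$ is large enough.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $1\le h,\ell\le cn$, and consider a deterministic \textsc{Counting} algorithm that is correct on all systems with $\ell$ supervisors. It takes $\Omega(R(n,h,\ell))$ rounds on some $h$-expanding system with at most $n$ nodes. This holds with unbounded messages and memory, and even if the algorithm is designed for these values of $n$ and $h$.
\end{theorem}

We build an $h$-expanding system $\cG$ and an always connected system $\cG'$ with one more node. All input messages are equal. As long as a node of $\cG$ shares its view with a node of $\cG'$, it cannot output. After the rounds described below, both systems continue with complete graphs.

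\subsection{The Building Blocks}

The nodes of $\cG$ are partitioned into \emph{groups}. Each group $P$ has a set $P'$ of \emph{copies} in $\cG'$. These sets are disjoint, and all nodes of $P\cup P'$ have the same view. The \emph{ratio} of $P$ is $|P'|/|P|$, and it is initially $1$.

In a round, a group may split. Its copies are divided among the parts, and any copies left over are \emph{dropped}. Views stay equal under the following condition. For every new group $P$ and old group $O$, all nodes of $P$ have the same number of neighbors in $O$, and all nodes of $P'$ have that number of neighbors in $O'$. Moreover, nodes of $P'$ have no neighbors outside the sets $O'$. Note that a copy dropped in the current round still belongs to $O'$, so it can serve as a neighbor one last time. In each round, the nodes of $\cG'$ that are not copies at its end form a clique.

We build bipartite graphs by \emph{round robin}. The nodes on one side have prescribed degrees, none exceeding the size of the other side, and take their neighbors consecutively in cyclic order. The graph is simple, and degrees on the other side differ by at most $1$. We use three patterns, with parameters $N$ and $d$ such that $8\mid N$ and $2\le d\le N/2$.

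\begin{itemize}
\item A \emph{ring} is placed on between $N$ and $2N$ nodes of one old group, which keep at least $N/2$ copies. Arrange these nodes in a cycle, and link each to the $N/8$ nearest nodes on either side. Do the same with their copies.
\item An \emph{$r$-join} of $P$ to $O$ requires that both have the same ratio, that $r\le|O'|$, and that $r|P|/|O|$ is an integer. Give each node of $P$ exactly $r$ neighbors in $O$ by round robin, and do the same for the copies. All nodes of $O\cup O'$ get $r|P|/|O|$ neighbors.
\item A \emph{bridge} from $P$ to $B$ requires $|P|=|B|=N$ and respective ratios $\rho\ge\beta\ge1/2$. In $\cG$ it is a $d$-regular bipartite graph. In $\cG'$, give each node of $B'$ exactly $d$ neighbors in $P'$ by round robin. Each node of $P'$ gets between $\lfloor d\beta/\rho\rfloor\ge1$ and $d$ neighbors. It lacks at most $\lceil2d(\rho-\beta)\rceil$, and takes them among the copies of $B$ dropped in this round, of which there must be that many. If $\rho>\beta$, at least one such link is used.
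\end{itemize}

Say that a set $P$ is \emph{attached} to a set $O$ if, for some $\delta\ge d/2$, each node of $P$ has at least $\delta$ neighbors in $O$ and each node of $O$ has at most $\delta$ neighbors in $P$.

\begin{claim}\label{claim:exp}
Suppose that the nodes of a graph consist of a ring and at most five further sets, each attached to the ring or to an earlier set. Then its isoperimetric number is at least $d/C_1$, where $C_1=1212$.
\end{claim}
\begin{proof}
Given a cut, let $S$ be a side that contains at most half of the ring. Identify the ring with $\mathbb Z_M$, let $S_0$ be its part in $S$, and let $e(j)=|(S_0+j)\setminus S_0|$. The function $e$ is even and subadditive, and its mean over $\mathbb Z_M$ is at least $|S_0|/2$. Let $r=N/8$. Since $M/2\le8r$, some $j\in[1,r]$ has $e(j)\ge|S_0|/16$. Also,
\[
r\,e(j)\le\sum_{i=1}^r\big(e(i)+e(j-i)\big)\le3\sum_{i=1}^re(i)\le\tfrac32|\partial S| .
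\]
So $|S_0|\le192|\partial S|/N$. If $P$ is attached to $O$, then $\delta|S\cap P|\le|\partial S|+\delta|S\cap O|$. Hence each of the at most six sets has at most $202|\partial S|/d$ nodes in $S$.
\end{proof}

\subsection{Analysis of the Two Constructions}

In the first construction no group splits.

\begin{lemma}\label{lem:static}
Under the hypotheses of Theorem~\ref{thm:lower}, $\Omega((n/h)\min\{h,\ell\})$ rounds are needed.
\end{lemma}
\begin{proof}
Let $d=C_1h$, and let $N$ be the largest multiple of $8\ell$ with $2N+\ell\le n$. For small $c$, we have $N\ge n/4\ge4d$. The groups are the supervisors and two sets $Y$ and $B$ of size $N$.

Let $\lambda=\lceil2d/\ell\rceil$. In round $t\le N/(2\lambda)$, drop $\lambda$ copies of $B$, so that its ratio is $\beta=1-\lambda t/N\ge1/2$. Let $\sigma$ be the least multiple of $1/\ell$ that exceeds $\beta$. Drop copies of $Y$ and of the supervisors so that both have ratio $\sigma$. The links are a ring on $B$, a bridge from $Y$ to $B$, and a $\lceil\ell/2\rceil$-join of $Y$ to the supervisors.

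The bridge is possible because $\sigma-\beta\le1/\ell$, and the join because $\sigma>1/2$. The copies form a connected graph. It is linked to the clique because $\sigma>\beta$, so $\cG'$ is connected. In $\cG$, $Y$ is attached to $B$ and the supervisors are attached to $Y$. So $\cG$ is $h$-expanding by Claim~\ref{claim:exp}.
\end{proof}

In the second construction, most ratios fall in steps finer than $1/\ell$. The group $A$ of neighbors of the supervisors then has too many copies. It hides the excess by repeatedly shedding a small group $H$ of high-degree nodes with too few copies.

\begin{lemma}\label{lem:split}
Let $Q,d,N_0$ be positive integers with $4\ell\mid Q$, $Q^2\mid d$, $d\mid N_0$ and $16dQ^2\le\ell N_0$. There are systems $\cG$ and $\cG'$ as above, where $\cG$ has $3N_0+\ell$ nodes and isoperimetric number at least $d/C_1$, such that every group has copies for $(Q+1)\lfloor N_0/(32d)\rfloor$ rounds.
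\end{lemma}
\begin{proof}
Let $s=d/Q$, which is a multiple of $Q$.

\emph{Groups.} Start with the supervisors and three groups $X,Y,B$ of size $N_0$. There are $\lfloor N_0/(32d)\rfloor$ epochs of $Q+1$ rounds.
\begin{itemize}
\item In the first round of an epoch, $2d$ nodes split from each of $X$, $Y$ and $B$. Those from $B$ form the new group $A$. The other two parts become \emph{retired} groups, as does the previous $A$ if there is one.
\item In each of the other $Q$ rounds, a group $H$ of $s$ nodes splits from $A$ and is retired.
\end{itemize}
Below, sizes and ratios are those after the splits of the current round. The groups $X,Y,B$ have a common size $N\ge15N_0/16$. We have $d\le|A|\le2d$, and at most $3N_0/16\le N$ nodes are ever retired. Every group other than the supervisors has size divisible by $Q$. Also,
\begin{equation}\label{eq:par}
8dQ^2\le\ell N .
\end{equation}

\emph{Ratios.} In round $t$, the group $B$ keeps $N-N_0/4-4st$ copies. Since $4st\le5N_0/32$, its ratio $\beta$ lies in $(1/2,3/4]$, and it decreases with $t$. Let $\rho$ be the least multiple of $1/Q$ with $\rho\ge\beta$. Let $\xi=\rho+1/Q$, and let $\sigma$ be the least multiple of $1/\ell$ with $\sigma\ge\xi$. Since $4\ell\mid Q$, we have $\sigma\le1$ and $\sigma-\rho\le1/\ell$. The ratios are as follows.
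\begin{center}
\begin{tabular}{c|c|c|c}
$B$ & $Y$ and retired groups & $X$ & $A$ and supervisors\\ \hline
$\beta$ & $\rho$ & $\xi$ & $\sigma$
\end{tabular}
\end{center}
All numbers of copies are integers, and none of the four ratios ever increases. Every new group has ratio at most that of its old group, except when $A$ splits from $B$. In that round $B$ loses at least $2d+4s$ copies, of which at most $2d$ go to $A$. So enough copies are always available, and $B$ drops at least $4s$ copies in every round. When $H$ splits from $A$, at least $(\sigma-\rho)s\ge s/Q$ copies of $A$ are dropped.

\emph{Links.} Each round has the following links.
\begin{enumerate}
\item There is a ring on $B$, or on $B\cup A$ in the first round of an epoch.
\item There are bridges from $X$ and from $Y$ to $B$. They need at most $4s$ dropped copies, since $\xi-\beta\le2/Q$.
\item Each retired group has an $(N/2)$-join to $Y$.
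\item The group $A$ has a $\lceil\ell/2\rceil$-join to the supervisors.
\item In a round in which $H$ splits off, each node of $A$ has $d$ neighbors in $X$, and each node of $H$ has $N/4-Q|A|$ neighbors in $X$. These are assigned by one round robin. The same is done for the copies.
\end{enumerate}
We check the last item. By~\eqref{eq:par}, $Q|A|\le2dQ\le N/16$, so the degrees are feasible. In $\cG$ there are $d|A|+s(N/4-Q|A|)=sN/4$ links, so each node of $X$ gets exactly $s/4$. In $\cG'$ the number of links is
\[
\sigma d|A|+\rho\,(sN/4-d|A|)=\rho sN/4+(\sigma-\rho)\,d|A| .
\]
By~\eqref{eq:par}, the last term is at most $2d^2/\ell\le sN/(4Q)$. So this number lies between $\rho sN/4$ and $\xi sN/4$. Each of the $\xi N$ copies of $X$ therefore gets at most $s/4$ neighbors, and lacks at most $\lceil s/(4Q\xi)\rceil\le s/Q$. It takes the missing ones among the copies of $A$ dropped in this round. In this round $A$ and $H$ still belong to one old group, so the condition for equal views holds.

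\emph{Connectivity and expansion.} In $\cG'$, every copy has a path to the ring. The bridge from $X$ reaches the clique, because $\xi>\beta$. So $\cG'$ is connected. In $\cG$, the sets $X$ and $Y$ are attached to the ring, and the union of the retired groups is attached to $Y$. The group $A$ either lies in the ring or is attached to $X$, and the supervisors are attached to $A$. Claim~\ref{claim:exp} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q=\sqrt{\min\{h,\ell n/h\}}$ and $C_2=\sqrt{2048\,C_1}$. If $q\le C_2\ell$, then $R=O((n/h)\min\{h,\ell\})$ and Lemma~\ref{lem:static} suffices.

Otherwise $R\le2qn/h$. Let $Q$ be the largest multiple of $4\ell$ that is at most $4q/C_2$. Then $Q\ge2q/C_2$ and $Q^2\le h$. Let $d$ be the least multiple of $Q^2$ that is at least $C_1h$, so that $d\le2C_1h$. Let $N_0$ be the largest multiple of $d$ with $3N_0+\ell\le n$. For small $c$, we have $N_0\ge n/4\ge32d$. Then
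\[
16dQ^2\le32C_1h\cdot\frac{16\,\ell n}{C_2^2\,h}=\frac{\ell n}4\le\ell N_0 .
\]
Lemma~\ref{lem:split} gives an $h$-expanding system in which no node outputs for $\Omega(Qn/h)=\Omega(R)$ rounds.
\end{proof}

\section{Discussion and Open Problems}

Anonymous nodes can profit from expansion that they were not promised, but verifying their answer can take polynomially longer than computing it under the promise. Our lower bound applies in particular to an ADCS. The matching upper bound exchanges whole views and searches for witnesses exhaustively, and we do not know whether logarithmic messages and memory can achieve it. Algorithm~2 also relays its answer for $n$ further blocks, so the best halting time of an uninformed algorithm is not settled here. The logarithmic gaps and the dependence on a non-constant $\cT$ remain open as well.

\end{document}
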